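# On the number of route observations needed in the distributionally robust shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ketkov, Prokopyev and Burashnikov build an ambiguity set for the shortest path problem by placing a confidence interval on the expected total cost of each observed route. We determine, up to logarithmic factors, how much data this construction needs to reach a high accuracy on fully-connected layered networks with identical arc supports. We assume that only route totals are observed, and that the routes are fixed in advance and traversed equally often. Even with the best routes and any valid intervals, the construction can need $|A|^{2/3}$ times more observations than necessary, where $|A|$ is the number of arcs. The exponent $2/3$ is the largest possible in this class of networks.

The loss can be removed within the same model. For every acyclic network with $|N|$ nodes we give $O(|N|^3)$ linear expectation constraints whose left-hand sides depend only on the network. If all routes tie at the midpoint of the supports, then on every sufficiently informative record of routes their worst-case error is within a factor $O(\log^{3/2}|N|)$ of the best that any method can achieve.

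**Keywords:** shortest path problem; distributionally robust optimization; sample complexity; polyhedral uncertainty

## 1. Introduction

Consider a directed network $G=(N,A)$ with a source $s$, a destination $t$ and random arc costs. Historical data often show the total cost of a trip but not the costs of its arcs. From such totals the decision-maker wants to choose an $s$–$t$ path, or *route*, and to obtain a reliable upper bound on its expected cost.

Ketkov et al. [1] address this task through a *distributionally robust shortest path problem* (DRSPP). Their ambiguity set combines probability constraints on single arcs with linear expectation constraints. Each observed route contributes a pair of expectation constraints, obtained from Hoeffding's inequality. They point out that sharper concentration inequalities could be used instead.

We ask how far this use of route totals can be improved. On layered networks with equally replicated routes, sharper inequalities gain at most logarithmic factors in the worst case. A different constraint matrix can gain a polynomial factor.

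### 1.1. Related literature

The results in [1] concern reformulations and computational complexity. A later Wasserstein model [2] also accommodates route totals.

Recovering all route costs from a few measured routes goes back to the barycentric spanners of Awerbuch and Kleinberg [3]. Spanners of general point sets are studied in [4]. Our Lemmas 1 and 3 can be read as nearly matching bounds on $\ell_1$-spanners for the routes of a layered network. For online learning from route totals, see [5].

The closest statistical result is due to Maiti et al. [6]. They characterize, through a Gaussian width, the number of samples needed to find a near-optimal action of a linear bandit with a fixed design. Our Theorem 3 is an analogue of their lower bound for bounded costs and a given record. The rate in Theorem 4(i) is a network counterpart of their rate for multi-task bandits. Our main question is a different one: which ambiguity sets attain such rates?

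Li et al. [7] study pessimistic decisions based on $\ell_p$ confidence sets around a least squares estimate, and prove minimax optimality over norm-constrained classes of instances. Juditsky and Nemirovski [8] develop polyhedral estimates, which use confidence intervals for selected linear forms. Their general near-optimality theorem assumes that the signal set and the dual ball of the loss are spectratopes. Our constraints in Section 4 are of this polyhedral type, but their near-optimality comes from the structure of paths, and one matrix serves all records.

### 1.2. The approach and contribution in this study

We measure an ambiguity set by the gap between the optimal value of DRSPP and the true optimal expected cost. The contributions and the structure of the paper are as follows.

- Section 2 defines the observation model and the accuracy criterion.
- Section 3 treats fully-connected layered networks, the class used in the experiments of [1], with identical supports. It finds the sample size that route-wise constraints need when the routes are chosen optimally in advance and replicated equally (Theorem 1).
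- Sections 4.1 and 4.2 treat all acyclic networks, with arbitrary replication. We introduce *triangle constraints* and bound their error by a quantity $\Lambda$ defined through pairs of routes (Theorem 2). Under Assumptions A1–A3 below, every method has error $\Omega(\Lambda)$ (Theorem 3).
- Section 4.3 shows that, in the setting of Section 3 and at high accuracy, the largest loss of route-wise constraints is $\widetilde\Theta(|A|^{2/3})$ (Theorem 4).

**Notation.** Vectors and matrices are bold. A path is identified with its arc-incidence vector. The set of routes is $Y$, and $\mathcal L$ is its linear span. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides powers of $\ln|A|$.

## 2. Problem formulation

### 2.1. DRSPP with route observations

Throughout, $G$ is acyclic, has no parallel arcs and has at least two routes. Every node and every arc lies on a route. The cost vector $\mathbf c$ has an unknown distribution $\mathbb Q^0$ on a known box $[\mathbf l,\mathbf u]$, where $0\le l_a<u_a$. Arc costs may be dependent. Put
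$$\boldsymbol\rho=\mathbf u-\mathbf l,\qquad \rho_{\min}=\min_a\rho_a,\qquad \boldsymbol\mu=\mathbb E_{\mathbb Q^0}\{\mathbf c\},\qquad z^0=\min_{\mathbf y\in Y}\boldsymbol\mu^\top\mathbf y.$$

A *record* is a list of routes $\mathbf y_1,\dots,\mathbf y_T$ fixed in advance. The decision-maker observes only the totals $\xi_i=\mathbf y_i^\top\mathbf c^{(i)}$, where the $\mathbf c^{(i)}$ are independent draws from $\mathbb Q^0$.

A *construction* turns these data into constraints $\mathbb E_{\mathbb Q}\{\mathbf B\mathbf c\}\le\mathbf b$ on distributions $\mathbb Q$ supported in the box. The means of these distributions form the polyhedron
$$\mathcal S=\{\bar{\mathbf c}\in[\mathbf l,\mathbf u]:\ \mathbf B\bar{\mathbf c}\le\mathbf b\}.$$
Hence, as in [1], DRSPP takes the form
$$\hat z=\min_{\mathbf y\in Y}z(\mathbf y),\qquad z(\mathbf y)=\max_{\bar{\mathbf c}\in\mathcal S}\bar{\mathbf c}^\top\mathbf y. \tag{F}$$

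A construction is **$\varepsilon$-accurate** on a record if, for every $\mathbb Q^0$, with probability at least $0.95$,
$$\boldsymbol\mu\in\mathcal S\quad\text{and}\quad \hat z\le z^0+\varepsilon.$$
On this event every optimal route of (F) has true expected cost at most $z^0+\varepsilon$. Let $T_{\rm opt}(\varepsilon)$ be the least length of a record that admits an $\varepsilon$-accurate construction.

For a given record, put $R_i=\boldsymbol\rho^\top\mathbf y_i$ and $\mathbf M=\sum_i R_i^{-2}\mathbf y_i\mathbf y_i^\top$. We use the following assumptions only where stated.

**A1.** The routes of the record span $\mathcal L$.

**A2.** All routes have the same cost at $(\mathbf l+\mathbf u)/2$.

**A3.** The least eigenvalue of $\mathbf M$ on $\mathcal L$ is at least $|A||N|^2/\rho_{\min}^2$.

Assumption A1 makes every route cost identifiable. Assumption A2 says that the supports favor no route, and it holds in layered networks with identical supports. Any record that satisfies A1 also satisfies A3 once it is repeated often enough.

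### 2.2. Route-wise constraints

A **route-wise construction** chooses $k$ routes $\mathbf y_1,\dots,\mathbf y_k$, possibly with repetitions, and traverses each of them $n$ times. Thus $T=kn$. From the $n$ totals of entry $i$ alone it computes a closed interval $I_i$. Under every $\mathbb Q^0$, this interval must contain $\boldsymbol\mu^\top\mathbf y_i$ with probability at least $1-0.05/k$. The constraints are
$$\bar{\mathbf c}^\top\mathbf y_i\in I_i,\qquad i=1,\dots,k.$$

This is the scheme of [1, Section 2.2], with a common sample size and a common violation probability as in the experiments there. We allow any valid intervals in place of Hoeffding's. Let $T_{\rm route}(\varepsilon)$ be the least value of $kn$ over all $\varepsilon$-accurate route-wise constructions.

## 3. Model with route-wise constraints

In this section $G$ is a fully-connected layered network with $v\ge1$ intermediate layers of widths $r_1,\dots,r_v\ge2$. Put $L=v+1$ and $r_0=r_L=1$. *Stage* $j$ consists of the $m_j=r_{j-1}r_j$ arcs from layer $j-1$ to layer $j$, and $m=|A|=\sum_j m_j$. Every arc has support $[0,1/L]$, so every total lies in $[0,1]$.

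Let $q$ be the unique positive solution of
$$\sum_{j=1}^L\min\{m_j,q\}=q^2. \tag{1}$$
Since $L\ge2$ and $m_j\ge2$, we have $2\le q\le L$.

Fix a *base node* in each layer. For an arc $a$, let $\mathbf y^a$ be the route that uses $a$ and visits base nodes in all other layers. For a list of $k$ routes, write $\lambda=\ln(40k)$.

We first show that every list nearly misses some perturbation of the costs.

**Lemma 1.** *Let $\mathbf y_1,\dots,\mathbf y_k$ be any routes.*

*(i) There exist $\mathbf h\in[-1,1]^A$ and $\mathbf y^*\in Y$ such that $\mathbf h^\top\mathbf y^*\ge q/2$ and $|\mathbf h^\top\mathbf y_i|\le2\lambda$ for all $i$.*

*(ii) If $k<m/4$, there exist $\mathbf h\in[-1,1]^A$ and $\mathbf y^*\in Y$ such that $\mathbf h^\top\mathbf y^*\ge1/2$ and $\mathbf h^\top\mathbf y_i=0$ for all $i$.*

*Proof.* (i) Put $\alpha_j=\min\{m_j,q\}/q$, so that $\sum_j\alpha_j=q$ by (1). Draw $\mathbf y^*$ by choosing one node in each layer, uniformly and independently. For an arc $a$ of stage $j$ set
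$$h_a=\alpha_j\,(y_a^*-1/m_j).$$
Then $\mathbf h^\top\mathbf y^*=\sum_j\alpha_j(1-1/m_j)\ge q/2$.

Fix $i$, and let $U_j$ be the value of $\mathbf h$ on the arc of $\mathbf y_i$ in stage $j$. Then $|U_j|\le1$, $\mathbb EU_j=0$ and
$$\sum_j\mathbb EU_j^2\le\sum_j\alpha_j^2/m_j\le\sum_j\alpha_j/q=1.$$
The $U_j$ with odd indices are independent, and so are those with even indices. Let $U$ be the sum over either class. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm U}\le e$. Hence $\Pr\{|U|>\lambda\}\le2e/(40k)$.

There are $2k$ such sums in total. With probability at least $1-e/10>0$, all of them are at most $\lambda$ in absolute value.

(ii) Since $r_{j-1}r_j\ge r_{j-1}+r_j$ for $2\le j\le v$, we have $m\ge2(|N|-2)$. Also $m\ge4$. Exactly $|N|-1$ arcs enter base nodes. The vectors that vanish on these arcs therefore form a space of dimension
$$m-|N|+1\ge m/2-1\ge m/4>k.$$
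This space contains a vector $\mathbf h$ orthogonal to all $\mathbf y_i$ with $\|\mathbf h\|_\infty=1$.

Take $a$ with $|h_a|=1$, and let $a'$ lead from the tail of $a$ to the base node of the next layer. Then $h_a=\mathbf h^\top(\mathbf y^a-\mathbf y^{a'})$. One of these two routes has $|\mathbf h^\top\mathbf y|\ge1/2$. Change the sign of $\mathbf h$ if necessary. ∎

Next we show that valid intervals cannot be much shorter than Hoeffding's.

**Lemma 2.** *Suppose that, for each $i$, the total of $\mathbf y_i$ equals $\theta_i\pm1/4$ with equal probabilities, where $\theta_i\in[1/4,3/4]$. Put $\delta=1/(8\sqrt{n\lambda})$. Then, for any route-wise construction, with probability at least $2/3$ we have $I_i\supseteq[\theta_i-\delta,\theta_i+\delta]$ for all $i$.*

*Proof.* Fix $i$ and $b\in\{4\delta,-4\delta\}$. Consider the alternative law on the same two points that gives probability $(1+b)/2$ to $\theta_i+1/4$. It arises from a distribution on the box, in which every arc costs $1/L$ of the total. Under this law, $I_i$ misses the mean $\theta_i+b/4$ with probability at most $0.05/k$.

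Let $\zeta_1,\dots,\zeta_n\in\{-1,1\}$ be the observed signs. Since $|b|\le1/2$, the likelihood ratio of the true law to the alternative satisfies
$$\prod_{p=1}^n(1+b\zeta_p)^{-1}\le\exp\Big(-b\sum_p\zeta_p+nb^2\Big).$$
Here $nb^2=1/(4\lambda)\le1/4$. Under the true law, Hoeffding's inequality gives
$$\Pr\Big\{-b\sum_p\zeta_p>\tfrac34\Big\}\le e^{-9\lambda/8}\le\frac1{40k}.$$
Outside this event the ratio is at most $e$. Thus, under the true law, $I_i$ misses $\theta_i+b/4$ with probability at most $0.05e/k+1/(40k)$.

Summing over the $2k$ choices of $i$ and $b$ gives $0.1e+0.05<1/3$. ∎

For the matching upper bound we use the standard martingale decomposition of a route cost. Let $\tilde{\mathbf y}$ be a uniformly random route, with independent nodes $X_0,\dots,X_L$. For $\mathbf h\in\mathbb R^A$ put $\|\mathbf h\|_*^2=\mathbb E(\mathbf h^\top\tilde{\mathbf y})^2$ and $g_0=\mathbb E\,\mathbf h^\top\tilde{\mathbf y}$. Let
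$$g_j=\mathbb E\{\mathbf h^\top\tilde{\mathbf y}\mid X_0,\dots,X_j\}-\mathbb E\{\mathbf h^\top\tilde{\mathbf y}\mid X_0,\dots,X_{j-1}\}.$$
The increment $g_j$ depends only on $(X_{j-1},X_j)$, which is a uniformly random arc of stage $j$. Put $\nu_j^2=\mathbb Eg_j^2$. The increments are orthogonal, so for every route $\mathbf y$ with arcs $a_1,\dots,a_L$,
$$\mathbf h^\top\mathbf y=g_0+\sum_jg_j(a_j),\qquad \|\mathbf h\|_*^2=g_0^2+\sum_j\nu_j^2,\qquad |g_j(a_j)|\le\sqrt{m_j}\,\nu_j. \tag{2}$$

**Lemma 3.** *There is a list of $k=O(m\ln m)$ routes such that, for all $\mathbf h\in\mathbb R^A$,*
$$\sum_{i=1}^k(\mathbf h^\top\mathbf y_i)^2\ge\frac k4\|\mathbf h\|_*^2 \tag{3}$$
*and*
$$\max_{\mathbf y\in Y}|\mathbf h^\top\mathbf y|\le9q\,\max_i|\mathbf h^\top\mathbf y_i|. \tag{4}$$

*Proof.* We use the following form of the matrix Chernoff bound [9]. Let $\mathbf w_1,\dots,\mathbf w_{k_0}$ be independent random vectors in dimension $d$, with $\mathbb E\mathbf w_i\mathbf w_i^\top=\mathbf I$ and $\|\mathbf w_i\|_2^2\le R$. Then the least eigenvalue of $\sum_i\mathbf w_i\mathbf w_i^\top$ is below $k_0/2$ with probability at most $d\,e^{-k_0/(8R)}$.

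By (2) and the Cauchy–Schwarz inequality, $(\mathbf h^\top\mathbf y)^2\le(m+1)\|\mathbf h\|_*^2$ for every route. After normalizing the second-moment matrix of $\tilde{\mathbf y}$ on $\mathcal L$, the bound therefore applies with $R=m+1$ and $d\le m$. For $k_0=\lceil16(m+1)\ln m\rceil$ it yields $k_0$ routes with $\sum_i(\mathbf h^\top\mathbf y_i)^2\ge\frac{k_0}2\|\mathbf h\|_*^2$. Append the $m$ routes $\mathbf y^a$. Then $k\le2k_0$, which proves (3).

To prove (4), assume that $|\mathbf h^\top\mathbf y_i|\le1$ for all $i$. By (3), $\|\mathbf h\|_*\le2$.

Let $j\le v$, and consider a route that visits base nodes outside layers $j-1,j,j+1$. It equals $\mathbf y^a+\mathbf y^{a'}-\mathbf y^{a''}$. Here $a$ and $a'$ are its arcs in stages $j$ and $j+1$, and $a''$ leads from their common node to the next base node. Its $\mathbf h$-cost is thus at most $3$ in absolute value.

The value $g_j(x,x')$ is the expected difference between the costs of two such routes, through $(x,x',X_{j+1})$ and through $(x,X_j,X_{j+1})$. Hence $|g_j|\le6$. Also $g_L=0$.

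Let $J=\{j:m_j>q\}$. By (1), $|J|\le q$ and $\sum_{j\notin J}m_j\le q^2$. Use $|g_j|\le6$ for $j\in J$, and apply (2) with the Cauchy–Schwarz inequality to the other terms:
$$|\mathbf h^\top\mathbf y|\le6q+2\sqrt{1+q^2}\le9q.\qquad∎$$

We can now state the main result of this section.

**Theorem 1.** *For every network of this section and every $0<\varepsilon<1/(8L)$,*
$$\frac{mq^2}{4096\,\varepsilon^2\ln^3(10m)}\ \le\ T_{\rm route}(\varepsilon)\ \le\ O\Big(\frac{mq^2\ln^2m}{\varepsilon^2}\Big).$$
*The upper bound is attained with Hoeffding intervals.*

*Proof.* For the upper bound, use the list of Lemma 3 and intervals of radius $\delta_H=\sqrt{\lambda/(2n)}$ around the sample means. With probability at least $0.95$ we have $\boldsymbol\mu\in\mathcal S$. In that case $|(\bar{\mathbf c}-\boldsymbol\mu)^\top\mathbf y_i|\le2\delta_H$ for all $\bar{\mathbf c}\in\mathcal S$ and all $i$. By (4), $\hat z\le z^0+18q\delta_H$. It suffices to take $n=\lceil162q^2\lambda/\varepsilon^2\rceil$.

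For the lower bound, fix an $\varepsilon$-accurate route-wise construction. Let $\mathbf c^0=\frac1{2L}\mathbf 1$, and let $\delta$ be as in Lemma 2. Suppose that $\mathbf h\in[-1,1]^A$ and $0<\gamma\le1/(4L)$ satisfy $\gamma|\mathbf h^\top\mathbf y_i|\le\delta$ for all $i$. Define
$$\boldsymbol\mu=\mathbf c^0-\gamma\mathbf h,\qquad \mathbf c=\boldsymbol\mu\pm\tfrac1{4L}\mathbf 1\ \text{ with equal probabilities}.$$
This distribution is supported in the box. By Lemma 2, with probability at least $2/3$ we have $\mathbf c^0\in\mathcal S$, and hence $\hat z\ge1/2$. On the other hand, $z^0\le1/2-\gamma\mathbf h^\top\mathbf y$ for every route. Accuracy therefore forces
$$\gamma\,\mathbf h^\top\mathbf y\le\varepsilon\qquad\text{for all }\mathbf y\in Y. \tag{5}$$

If $k<m/4$, then Lemma 1(ii) with $\gamma=1/(4L)$ contradicts (5). Thus $k\ge m/4$.

Now use Lemma 1(i) with $\gamma=\min\{\delta/(2\lambda),1/(4L)\}$. By (5), $\gamma q/2\le\varepsilon<1/(8L)$, so the minimum is attained by its first term. This gives $n\ge q^2/(1024\,\varepsilon^2\lambda^3)$. Since $k/\ln^3(40k)$ increases for $k\ge1$, the bound on $kn$ follows. ∎

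**Remark 1.** For Hoeffding intervals the loss also affects the route that is chosen. Assume that $q\ge24\lambda$ and $n\ge L^2$. Take $\mathbf h$ from Lemma 1(i), put $\gamma=\delta_H/(4\lambda)\le1/(2L)$, and let the costs equal $\boldsymbol\mu=\mathbf c^0-\gamma\mathbf h$ with certainty.

Then $\mathbf c^0+\gamma\mathbf h\in\mathcal S$, so $z(\mathbf y)\ge1/2+\gamma\mathbf h^\top\mathbf y$ for every route. Also $z(\mathbf y_1)\le\boldsymbol\mu^\top\mathbf y_1+\delta_H\le1/2+6\lambda\gamma$. Every optimal route $\hat{\mathbf y}$ of (F) thus has $\mathbf h^\top\hat{\mathbf y}\le6\lambda\le q/4$, and
$$\boldsymbol\mu^\top\hat{\mathbf y}-z^0\ge\frac{\gamma q}4=\frac{q}{16\sqrt{2n\lambda}}.$$
For $k\ge m/4$ this is $\widetilde\Omega(q\sqrt{m/T})$, the rate of Theorem 1. □

## 4. General case

We return to arbitrary acyclic networks, supports and records. Assume A1, and let $\mathbf M^{-1}$ denote the inverse of $\mathbf M$ on $\mathcal L$. On $\mathcal L$ define the norm
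$$\sigma(\mathbf w)=(\mathbf w^\top\mathbf M^{-1}\mathbf w)^{1/2}=\max\{\mathbf h^\top\mathbf w:\ \mathbf h\in\mathbb R^A,\ \mathbf h^\top\mathbf M\mathbf h\le1\}. \tag{6}$$

Two routes visit their common nodes in the same order. Between consecutive common nodes they use either the same arc or two internally disjoint paths. In the second case we call the difference of the two paths a *diamond*. A diamond belongs to $\mathcal L$, because exchanging one path for the other turns a route into a route. Put
$$\Lambda=\max_{\mathbf y,\mathbf y'\in Y}\ \sum_{\mathbf d\text{ a diamond of }\mathbf y,\mathbf y'}\sigma(\mathbf d).$$
Taking $\mathbf h$ supported on one arc in (6) gives
$$\sigma(\mathbf d)\ge M_{aa}^{-1/2}\qquad\text{for every arc }a\text{ of a diamond }\mathbf d. \tag{7}$$

### 4.1. Triangle constraints

Whenever a node $x'\ne x$ is reachable from $x$, fix any *reference path* $\mathbf p(x,x')$. If $(x,x')$ is an arc, choose that arc. Let $\mathcal B$ consist of $\mathbf p(s,t)$ and all *triangles*
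$$\mathbf p(x,x')+\mathbf p(x',x'')-\mathbf p(x,x'').$$
Each triangle is a difference of two paths with the same ends. Hence $\mathcal B\subseteq\mathcal L\cap\{0,\pm1\}^A$. The family $\mathcal B$ depends only on $G$, and $|\mathcal B|\le\binom{|N|}3+1$.

Put $H=\lceil\log_2|N|\rceil$. The next proof uses repeated halving of a path, an idea familiar from Savitch's theorem [10].

**Lemma 4.** *Under A1, every route is a sum of elements of $\mathcal B$ whose $\sigma$-norms add up to at most $(H+2)\Lambda$.*

*Proof.* Let $\mathbf y$ be a route. For $0\le j\le H$, mark every $2^j$-th node of $\mathbf y$, starting from $s$, and also mark $t$. Let $\mathbf y^{(j)}$ join consecutive marked nodes by reference paths. It is a route, since $G$ is acyclic. Moreover, $\mathbf y^{(0)}=\mathbf y$ and $\mathbf y^{(H)}=\mathbf p(s,t)$.

Cut $\mathbf y^{(j)}$ and $\mathbf y^{(j+1)}$ at the nodes marked at level $j+1$. Between consecutive cuts there is at most one node marked at level $j$. So corresponding pieces either coincide or differ by a triangle.

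The cuts are common nodes of the two routes. Hence these triangles are sums of disjoint groups of diamonds of the single pair $\mathbf y^{(j)},\mathbf y^{(j+1)}$. Their norms add up to at most $\Lambda$. Summing over $j$ expresses $\mathbf y-\mathbf p(s,t)$ with total norm at most $H\Lambda$.

It remains to show that $\sigma(\mathbf p(s,t))\le2\Lambda$. Put $W=\sum_iR_i^{-2}$ and $\bar{\mathbf y}=W^{-1}\sum_iR_i^{-2}\mathbf y_i$. By (6) and the Cauchy–Schwarz inequality, $\sigma(\bar{\mathbf y})\le W^{-1/2}$. Since $M_{aa}\le W$, inequality (7) gives $W^{-1/2}\le\Lambda$. Finally,
$$\sigma(\mathbf p(s,t)-\bar{\mathbf y})\le\max_i\sigma(\mathbf p(s,t)-\mathbf y_i)\le\Lambda.\qquad∎$$

Let $\hat{\boldsymbol\mu}=\mathbf M^{-1}\sum_iR_i^{-2}\xi_i\mathbf y_i$ be the weighted least squares estimate, and put $\beta=\sqrt{\tfrac12\ln(40|\mathcal B|)}$. The **triangle constraints** are
$$\big|\mathbb E_{\mathbb Q}\{\mathbf w^\top\mathbf c\}-\mathbf w^\top\hat{\boldsymbol\mu}\big|\le\beta\,\sigma(\mathbf w),\qquad\mathbf w\in\mathcal B. \tag{8}$$
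They have the form allowed in [1], and computing them does not require $\Lambda$.

**Theorem 2.** *Under A1, the constraints (8) are $\varepsilon$-accurate for*
$$\varepsilon=2\beta(H+2)\Lambda=O(\Lambda\ln^{3/2}|N|).$$
*Moreover, whenever $\boldsymbol\mu\in\mathcal S$, a shortest route $\hat{\mathbf y}$ for the costs $\hat{\boldsymbol\mu}$ satisfies $z(\hat{\mathbf y})\le z^0+\varepsilon$.*

*Proof.* For $\mathbf w\in\mathcal B$ write $\mathbf w^\top\hat{\boldsymbol\mu}=\sum_i\omega_i\xi_i$, where $\omega_i=R_i^{-2}\mathbf w^\top\mathbf M^{-1}\mathbf y_i$. This sum has mean $\mathbf w^\top\boldsymbol\mu$, and $\sum_i\omega_i^2R_i^2=\sigma(\mathbf w)^2$.

Each $\xi_i$ lies in an interval of length $R_i$. By Hoeffding's inequality, $\mathbb Q^0$ violates the constraint for $\mathbf w$ with probability at most $2e^{-2\beta^2}=0.05/|\mathcal B|$. Thus $\boldsymbol\mu\in\mathcal S$ with probability at least $0.95$.

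By Lemma 4, $|(\bar{\mathbf c}-\hat{\boldsymbol\mu})^\top\mathbf y|\le\varepsilon/2$ for all $\bar{\mathbf c}\in\mathcal S$ and $\mathbf y\in Y$. If $\boldsymbol\mu\in\mathcal S$ and $\mathbf y^0$ attains $z^0$, then
$$\hat z\le z(\hat{\mathbf y})\le\hat{\boldsymbol\mu}^\top\hat{\mathbf y}+\varepsilon/2\le\hat{\boldsymbol\mu}^\top\mathbf y^0+\varepsilon/2\le z^0+\varepsilon.\qquad∎$$

In particular, the guarantee does not require a mixed-integer program. One shortest path computation gives $\hat{\mathbf y}$, and one linear program gives $z(\hat{\mathbf y})$.

### 4.2. A lower bound for all methods

We now show that Theorem 2 can be improved by at most its logarithmic factor. The proof tests each diamond separately, in the manner of Assouad's lemma [11]. As in Cohen et al. [12], the noise is common to all arcs.

**Theorem 3.** *Assume A1–A3. For every rule, possibly randomized, that maps the observed totals to a route $\hat{\mathbf y}$, there is a distribution $\mathbb Q^0$ on $[\mathbf l,\mathbf u]$ such that*
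$$\Pr\{\boldsymbol\mu^\top\hat{\mathbf y}-z^0>10^{-4}\Lambda\}>0.05.$$
*In particular, no construction is $10^{-4}\Lambda$-accurate on this record.*

*Proof.* *Step 1: a random mean.* Let $\mathbf y,\mathbf y'$ attain $\Lambda$, with diamonds $\mathbf d_j$, and let $A'$ be the set of their arcs. Put
$$\mu_a^0=\frac{l_a+u_a}2+\frac{\rho_{\min}}8\,\mathbb 1\{a\notin A'\}.$$
Let $\mathbf g$ be uniform on the sphere of radius $\sqrt{\dim\mathcal L}$ in $\mathcal L$. With $\tau=1/500$, set
$$\boldsymbol\mu=\boldsymbol\mu^0+\tau\mathbf M^{-1/2}\mathbf g.$$
By A3, $|\mu_a-\mu_a^0|\le\tau\rho_{\min}/|N|$. So the perturbation changes the cost of any route by at most $\tau\rho_{\min}$.

By A2, every route that leaves $A'$ is then more expensive than every route inside $A'$. We may therefore assume that the rule returns a route inside $A'$, that is, it picks one side of each diamond.

*Step 2: the noise.* Let $\mathbf c=\boldsymbol\mu+Z\boldsymbol\rho$, where $Z$ has density $f(x)=4\cos^2(2\pi x)$ on $[-1/4,1/4]$. Then $\mathbf c$ lies in the box and has mean $\boldsymbol\mu$. Each $\xi_i/R_i$ is a copy of $Z$ shifted by $\boldsymbol\mu^\top\mathbf y_i/R_i$. For any shift $\theta$,
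$$\int\big(\sqrt{f(x-\theta)}-\sqrt{f(x)}\big)^2dx\le\theta^2\int\big((\sqrt f)'\big)^2dx=4\pi^2\theta^2.$$
The left-hand side is a squared Hellinger distance. It is subadditive over independent observations, and its square root bounds the total variation distance. Hence the laws of the data under two means $\boldsymbol\mu,\boldsymbol\mu'$ have total variation distance at most
$$2\pi\big((\boldsymbol\mu-\boldsymbol\mu')^\top\mathbf M(\boldsymbol\mu-\boldsymbol\mu')\big)^{1/2}. \tag{9}$$

*Step 3: one diamond at a time.* Define the unit vector $\mathbf e_j=\mathbf M^{-1/2}\mathbf d_j/\sigma(\mathbf d_j)$, and put $\gamma_j=\mathbf e_j^\top\mathbf g$. By A2, $\mathbf d_j^\top\boldsymbol\mu=\tau\sigma(\mathbf d_j)\gamma_j$. The excess cost of the rule is therefore
$$D=\tau\sum_j\sigma(\mathbf d_j)\,|\gamma_j|\;\mathbb 1\{\text{the costlier side of }\mathbf d_j\text{ is chosen}\}.$$

The reflection $\mathbf g\mapsto\mathbf g-2\gamma_j\mathbf e_j$ preserves the law of $\mathbf g$ and reverses the sign of $\gamma_j$. By (9), the probabilities of a wrong choice at $\mathbf d_j$ before and after the reflection add up to at least $1-4\pi\tau|\gamma_j|$.

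On the sphere, $\mathbb E\gamma_j^2=1$ and $\mathbb E\gamma_j^4\le3$. Hölder's inequality then gives $\mathbb E|\gamma_j|\ge1/\sqrt3$. Consequently,
$$\mathbb ED\ge\frac{\tau\Lambda}2\Big(\frac1{\sqrt3}-4\pi\tau\Big)\ge0.276\,\tau\Lambda.$$

Minkowski's inequality gives $\mathbb ED^2\le\tau^2\Lambda^2$. By the Cauchy–Schwarz inequality,
$$\mathbb ED\le0.05\,\tau\Lambda+\tau\Lambda\,\Pr\{D>0.05\,\tau\Lambda\}^{1/2}.$$
Thus $\Pr\{D>10^{-4}\Lambda\}\ge0.226^2>0.05$. This is an average over $\mathbf g$, so the bound holds for some fixed $\mathbf g$.

For the last claim, apply the result to the rule that returns an optimal route of (F), or any route if $\mathcal S$ is empty. ∎

### 4.3. Comparison on layered networks

We return to the networks of Section 3, where A2 holds and $R_i=1$. Put $\Phi=\sum_j\sqrt{m_j}$, and note that $\Phi^2\ge m$.

**Lemma 5.** *Every record of length $T$ that satisfies A1 has $\Lambda\ge\Phi/(3\sqrt T)$. The list of Lemma 3, replicated equally to a total length $T$, satisfies A1 and has $\Lambda\le4\Phi/\sqrt T$.*

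*Proof.* Each stage $j$ contains an arc $a_j$ with $M_{a_ja_j}\le T/m_j$. Choose a residue class $J$ of stages modulo $3$ with $\sum_{j\in J}\sqrt{m_j}\ge\Phi/3$. The arcs $a_j$, $j\in J$, lie on a common route.

Form a second route by changing its node in layer $\min\{j,v\}$ for every $j\in J$. No two of these layers are adjacent, so the arcs $a_j$ belong to distinct diamonds. The first claim follows from (7).

For the list of Lemma 3, inequality (3) gives $\mathbf h^\top\mathbf M\mathbf h\ge\frac T4\|\mathbf h\|_*^2$, which implies A1. Let a diamond $\mathbf d$ occupy a set $J'$ of stages. It is the difference of two routes that agree outside $J'$, so (2) gives
$$|\mathbf h^\top\mathbf d|\le2\|\mathbf h\|_*\sum_{j\in J'}\sqrt{m_j}.$$
By (6), $\sigma(\mathbf d)\le4\sum_{j\in J'}\sqrt{m_j/T}$. The diamonds of a pair of routes occupy disjoint sets of stages, and the second claim follows. ∎

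**Theorem 4.** *Consider fully-connected layered networks with intermediate widths at least $2$ and supports $[0,1/L]$.*

*(i) For $0<\varepsilon\le1$ we have $T_{\rm opt}(\varepsilon)=O(\Phi^2\ln^3m/\varepsilon^2)$. This is attained by triangle constraints on equally replicated routes. For $\varepsilon$ below a threshold that depends on the network, $T_{\rm opt}(\varepsilon)=\Omega(\Phi^2/\varepsilon^2)$.*

*(ii) For every such network and all sufficiently small $\varepsilon$,*
$$\frac{T_{\rm route}(\varepsilon)}{T_{\rm opt}(\varepsilon)}=\widetilde\Theta\Big(\frac{mq^2}{\Phi^2}\Big),\qquad\text{and}\qquad\frac{mq^2}{\Phi^2}\le m^{2/3}.$$

*(iii) There are arbitrarily large such networks for which this ratio is $\widetilde\Omega(m^{2/3})$ for all $0<\varepsilon<1/(8L)$.*

*Proof.* (i) The upper bound follows from Theorem 2 and Lemma 5. Rounding $T$ up to a multiple of $k=O(m\ln m)$ does not change its order, since $\Phi^2\ge m$.

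For the lower bound, take any record of length $T$ with an $\varepsilon$-accurate construction. Append a fixed record, of length $T_0$ depending only on $G$, that ensures A1 and A3. The construction may ignore the added totals. Theorem 3 and Lemma 5 give
$$\varepsilon>\frac{10^{-4}\,\Phi}{3\sqrt{T+T_0}},$$
which proves the claim for small $\varepsilon$.

(ii) The order of the ratio follows from (i) and Theorem 1. Since $\min\{m_j,q\}\le\sqrt{m_jq}$, equation (1) gives $q^2\le\sqrt q\,\Phi$, that is, $q\le\Phi^{2/3}$. Therefore
$$mq^2/\Phi^2\le m\,\Phi^{-2/3}\le m^{2/3}.$$

(iii) For an integer $r\ge2$, take $r^2$ layers of width $r$ followed by two layers of width $r^3$. There are $r^2-1$ stages of size $r^2$, and one stage of each of the sizes $r$, $r^4$, $r^6$ and $r^3$. Thus $m=\Theta(r^6)$ and $\Phi=\Theta(r^3)$.

More than $r^2$ stages have size at least $r^2$, so $q\ge r^2$ by (1). Hence $mq^2/\Phi^2=\Omega(r^4)=\Omega(m^{2/3})$. It remains to combine the lower bound of Theorem 1 with the upper bound in (i). ∎

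**Example 1.** The experiments in [1] use layers of equal width $r$. For $v\ge2$ such layers,
$$m=\Theta(vr^2),\qquad \Phi=\Theta(vr),\qquad q=\Theta(\min\{v,\sqrt m\}).$$
The ratio in Theorem 4(ii) is then $\widetilde\Theta(\min\{v,r^2\})$. Route-wise constraints are thus nearly optimal when the length or the width is bounded. They lose a factor $\widetilde\Theta(\sqrt{|A|})$ when $v=r^2$. These statements are asymptotic and do not predict the gain at the instance sizes tested in [1]. □

## 5. Conclusion

On fully-connected layered networks with identical supports, route-wise constraints on equally replicated routes can need $\widetilde\Theta(|A|^{2/3})$ times more data than necessary at high accuracy. Neither a better choice of routes nor a sharper concentration inequality removes this loss. Triangle constraints do remove it, and under A1–A3 they are within a factor $O(\log^{3/2}|N|)$ of the best possible error on every acyclic network.

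Two questions remain open. First, the lower bound of Theorem 1 uses equal replication, and we do not know the loss when each route may have its own sample size. Second, we have proved that $2/3$ is the largest exponent only among fully-connected layered networks.
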